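# How far can linear shrinkage in the frequency domain be improved? Second-order minimax bounds under Kolmogorov asymptotics

Claude

*Autonomous unpublished manuscript*

## Abstract

Böhm and von Sachs showed how best to combine the identity matrix with an averaged periodogram when the dimension is comparable to the smoothing span. We ask how much an arbitrary estimator can gain over such linear rules in the worst case. We consider Gaussian series whose spectral matrix has bounded eigenvalues, has normalized trace one, and lies in a known Hilbert–Schmidt ellipsoid. The risk is integrated over frequency. Let ε be the limiting ratio of dimension to span, and let the squared radius of the ellipsoid be proportional to ε. For small ε the linear minimax risk is given by Pinsker's formula. We prove that the minimax risk over all estimators is smaller by $(\kappa+o(1))\varepsilon^2$, where first the sample size tends to infinity and then ε tends to zero. The constant κ is explicit. It is positive unless the linear rule uses lag zero only, as it does for iid data. Apart from that case, Pinsker's theorem therefore fails for every small ε > 0. The bound is approached by polynomials in the sample autocovariance matrices.

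*Key words:* multivariate time series, shrinkage, spectral analysis, minimax lower bound, Pinsker's theorem

## 1. Introduction

A smoothed periodogram of a $p$-variate time series is in general inconsistent when $p$ is of the same order as the smoothing span $m$. Böhm and von Sachs [BvS07] studied this regime, known as Kolmogorov asymptotics, and carried the linear shrinkage of [LW04] over to it. Their oracle estimates the expected averaged periodogram with risk
$$\frac{\alpha^2\beta^2}{\alpha^2+\beta^2}.\tag{1}$$
Here $\alpha^2$ is the squared distance from the shrinkage target, and $\beta^2\approx p/m$ when the normalized trace is one.

The oracle is optimal within a family with two parameters. At a particular spectrum one may expect to do better, for instance by transforming the eigenvalues nonlinearly [LP11], [LW12]. It is less clear whether the guarantee (1) itself can be improved. Two known facts suggest that it cannot, once the smoothing window has been chosen well. For iid data, linear shrinkage is the Bayes rule under an inverse Wishart prior [Haf80], [BBP17]. For a univariate signal or spectrum, linear smoothing attains the asymptotic minimax risk over Sobolev ellipsoids [Pin80], [Gol93].

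We show that the guarantee can be improved when high dimension and serial dependence are present together, and we determine the leading term of the improvement for small $p/m$. As an example, take Gaussian moving averages of order $k$ with bounded, trace-normalized spectrum and integrated squared distance at most $\alpha^2$ from the identity. Put $\beta^2=(2k+1)\lim p/T$, where $T$ is the sample size. For small $\alpha$ and $\beta$ in a fixed ratio, the limiting linear minimax risk is (1). As $\alpha,\beta\to0$, the limiting minimax risk over all estimators is
$$\frac{\alpha^2\beta^2}{\alpha^2+\beta^2}\left[1-\Big(\frac{2k(k+1)}{(2k+1)^2}+o(1)\Big)\frac{\alpha^6}{(\alpha^2+\beta^2)^2}\right].\tag{2}$$
The leading correction vanishes for iid data, $k=0$, and for no other order.

Informally, the reason is as follows. Let $G_h$ be the traceless part of the autocovariance at lag $h$, and let $e_h$ be its mean squared norm under a prior. If a linear rule were Bayes, its error would be uncorrelated with products of two sample autocovariances. For large $p$ this requires
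$$\mathrm E\,p^{-1}\operatorname{tr}(G_{h_1}G_{h_2}G_{h_3})=e_{h_1}(e_{h_2}+e_{h_3})\qquad\text{whenever }h_1+h_2+h_3=0 .$$
The left side is invariant under cyclic permutations, and in general the right side is not. Our constant κ measures the part of this mismatch that no prior can remove.

Section 2 sets up the framework and states the results. Section 3 works out two examples, and section 4 relates the results to earlier work. Appendix A contains the proofs, and appendix B the properties of discrete Fourier transforms that they use.

## 2. Theoretical results

### 2.1. *Spectra and periodograms*

We observe $X_1,\dots,X_T$ from a centred stationary Gaussian series in $\mathbb R^p$. Dropping the factor $1/2\pi$, we write the spectrum and the periodogram as
$$g(\omega)=\sum_h \mathrm E(X_{h}X_0^\top)e^{-ih\omega},\qquad I(\omega)=\frac1T\sum_{u,v=1}^T X_uX_v^\top e^{-i(u-v)\omega}.$$
We put $G=g-\mathrm{Id}$ and $Y=I-\mathrm{Id}$.

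For matrices, let $\tau=p^{-1}\operatorname{tr}$ and $\|A\|^2=\tau(AA^*)$. For a matrix function $A(\omega)=\sum_hA_he^{-ih\omega}$, let
$$\varphi(A)=\frac1{2\pi}\int_0^{2\pi}\tau(A(\omega))\,d\omega,\qquad \|A\|_q=\varphi(|A|^q)^{1/q},\qquad\langle A,A'\rangle=\operatorname{Re}\varphi(A^*A').$$
The norm $\|A\|_\infty$ is the supremum of the operator norm over ω. The traceless part of $A$ is $A^\circ(\omega)=A(\omega)-\tau(A(\omega))\mathrm{Id}$. The risk of an estimator $\hat g$ is $\mathrm E\|\hat g-g\|_2^2$.

### 2.2. *Filters and forms*

Let $H=H_T$ be a scale for the lags. A function $f$ on $\mathbb R$ acts as a *filter*: $fA$ has coefficients $f(h/H)A_h$. Thus $fI$ is a smoothed periodogram with span of order $m=T/H$.

A *form* of degree $\ell$ is a map
$$Q(A^1,\dots,A^\ell)(\omega)=\int A^1(\omega+\xi_1/H)\cdots A^\ell(\omega+\xi_\ell/H)\,\nu(d\xi),\tag{3}$$
where ν is a fixed finite complex measure. It gives the product $A^1_{h_1}\cdots A^\ell_{h_\ell}$ the weight $\hat\nu(h/H)$, where $\hat\nu(x)=\int e^{-i\xi\cdot x}\nu(d\xi)$. Hölder's inequality yields
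$$\|Q(A^1,\dots,A^\ell)\|_q\le C\prod_i\|A^i\|_{q_i},\qquad 1/q=\textstyle\sum_i1/q_i.\tag{4}$$
Smooth compactly supported filters are forms, and so are products and compositions of forms.

For a function $s$ on the plane $\mathcal P=\{x\in\mathbb R^3:x_1+x_2+x_3=0\}$, we define $s(A,A')$ by
$$s(A,A')_h=\sum_{u+v=h}s(-h/H,u/H,v/H)\,A_uA'_v .$$
This is a form if $s$ is smooth and compactly supported.

### 2.3. *Kolmogorov asymptotic framework*

**Assumption 1** *As $T\to\infty$, we have $p\to\infty$ and $pH/T\to\varepsilon\in(0,1]$. Either $H\equiv1$, or $H\to\infty$ with $\log H=o(p)$.*

If $H\to\infty$, then $\int$ denotes the Lebesgue integral over $\mathbb R$, and $\iint$ the integral over $\mathcal P$ with respect to $dx_2\,dx_3$. If $H\equiv1$, they denote sums over integer points, and only integer arguments of filters matter. The growth condition $mp/T\to0$ of [BvS07] reads $p=o(H)$. It is allowed but not required.

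**Assumption 2** *The weight $a:\mathbb R\to(0,\infty]$ is even and nondecreasing on $[0,\infty)$, with $a(0)<1$ and $a(x)\to\infty$ as $x\to\infty$.*

We use the convention $\infty\cdot0=0$ and define
$$y=\min(a,1),\qquad w=1-y,\qquad\rho=w/y,\qquad b=(a^2-y^2)^{1/2}.$$
Fix $B>1$. The class $\mathcal G_T$ consists of all spectra with
$$\tau(g(\omega))\equiv1,\qquad0\le g\le B\,\mathrm{Id},\qquad\|aG\|_2^2\le\varepsilon\int yw.\tag{5}$$
The first condition fixes the scale parameter called $\mu_T(\omega)$ in [BvS07]. The last is Pinsker's parametrization of an ellipsoid, in which the radius is varied by rescaling $a$. The minimax risk is
$$R_T^*=\inf_{\hat g}\sup_{g\in\mathcal G_T}\mathrm E\|\hat g-g\|_2^2,$$
where the infimum is over all estimators. Both assumptions are in force from now on.

### 2.4. *The linear benchmark*

We call an estimator *linear* if
$$\hat g(\omega)=r(\omega)\,\mathrm{Id}+\sum_{u,v=1}^TL_{uv}(\omega)X_uX_v^\top\tag{6}$$
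with nonrandom scalar coefficients. This covers averaged periodograms, lag window estimators and multitaper estimators, each with any amount of shrinkage. If the coefficients may depend on $g$, it also covers the oracle of [BvS07] for every span.

**Theorem 1** *The estimator $\mathrm{Id}+wY$ has maximal risk at most $\varepsilon\int w+o(1)$ over $\mathcal G_T$. There is $\varepsilon_0=\varepsilon_0(a,B)>0$ such that, for $\varepsilon\le\varepsilon_0$, every linear estimator has maximal risk at least $\varepsilon\int w-o(1)$. If moreover $H=o(p^2)$, this lower bound also holds when the coefficients in (6) depend on $g$.*

### 2.5. *The gain from nonlinear estimation*

For $x\in\mathcal P$, write $y_i=y(x_i)$, and similarly for other functions. Put
$$\sigma=\rho_1\rho_2+\rho_2\rho_3+\rho_3\rho_1,\qquad\gamma=\rho_1(\rho_2+\rho_3),$$
$$J(x,t)=y_1^2y_2y_3\,(t\sigma-\gamma)^2+t^2b_1^2\rho_2\rho_3 .$$
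A superscript cyc denotes the mean over the three cyclic permutations of $x$. Our constant is
$$\kappa=\iint\min_{0\le t\le1}J^{\rm cyc}(x,t).\tag{7}$$
The first term of $J$ is the mismatch described in the introduction, with $t\sigma$ standing for the third moment. The second is the price a prior pays for using lags that the linear rule discards.

**Lemma 1** *The constant κ is finite. It is zero if and only if $H\equiv1$ and $w(h)=0$ for every integer $h\ne0$.*

The next two theorems are our main result.

**Theorem 2** *For every $\delta>0$ there is $\varepsilon_0=\varepsilon_0(a,B,\delta)>0$ such that, for $\varepsilon\le\varepsilon_0$,*
$$\liminf_{T\to\infty}R_T^*\ \ge\ \varepsilon\int w-(\kappa+\delta)\varepsilon^2 .$$

To approach this bound we use the estimator
$$\hat g=\mathrm{Id}+wY+\frac\psi y\big[F(U)-\varepsilon s_0\mathrm{Id}+\varepsilon fU\big],\qquad U=\psi Y,\tag{8}$$
where ψ is a smooth cutoff and $F$ is the polynomial
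$$F(U)=s(\Theta,\Theta)+F_3(\Theta)+\delta_2(U-\Theta),\qquad\Theta=U\big(\mathrm{Id}-(U/B')^4\big)^{k}.\tag{9}$$
The quadratic form $s$ produces the gain. The cubic form $F_3$ and the filter $f$ cancel the dependence of the gain on the unknown fourth and second moments of $G$. Passing from $U$ to Θ protects against outlying eigenvalues.

**Theorem 3** *For every $\delta>0$, the ingredients of (8) and (9) and a number $\varepsilon_0>0$ can be chosen, depending only on $a$, $B$, δ and the case in assumption 1, such that for $\varepsilon\le\varepsilon_0$*
$$\limsup_{T\to\infty}\sup_{g\in\mathcal G_T}\mathrm E\|\hat g-g\|_2^2\ \le\ \varepsilon\int w-(\kappa-\delta)\varepsilon^2 .$$

Projecting (8) onto the closed convex set $\mathcal G_T$ makes it a valid spectrum and does not increase its loss.

If $\kappa>0$ and ε is small and fixed, the ratio of the minimax risk to the linear minimax risk thus stays bounded away from one as $T\to\infty$. The limiting ratio is $1-(\kappa/\!\int w+o(1))\,\varepsilon$ as $\varepsilon\to0$, and its slope does not depend on $B$.

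## 3. Worked examples

### 3.1. *Influence of the order of a moving average*

Let $H\equiv1$. Let $a$ equal a constant $y_0<1$ on $[-k,k]$ and be infinite elsewhere, and put $w_0=1-y_0$. Then (5) describes moving averages of order $k$ with $\|G\|_2^2\le\alpha^2$, where
$$\beta^2=(2k+1)\varepsilon,\qquad w_0=\alpha^2/(\alpha^2+\beta^2).$$
The linear minimax risk $\varepsilon\int w$ equals (1).

A triple of lags in $[-k,k]$ contributes nothing to (7), as $t=2/3$ shows. Neither does a triple with two or more lags outside. There are $3k(k+1)$ triples with exactly one lag outside. For these $t=0$ is forced, and $J^{\rm cyc}=2w_0^4/(3y_0)$. Hence
$$\kappa=2k(k+1)\,w_0^4/y_0,$$
which gives (2), for the upper and the lower limit in $T$ alike. The factor $2k(k+1)/(2k+1)^2$ is $4/9$ at $k=1$ and increases to $1/2$. Most of the effect is therefore already present at order one.

The quadratic term of (8) is simple here. From the estimate at lag $|h|\le k$ it subtracts $w_0^2\sum Y_uY_v$, where the sum is over $u+v=h$ with exactly one of $|u|,|v|$ larger than $k$.

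### 3.2. *Influence of the shape of the window*

Let $H\to\infty$ and $a(x)=a_0(1+x^4)^{1/2}$ with $0<a_0<1$. Then (5) bounds the Sobolev norm $\|G\|_2^2+H^{-4}\|G''\|_2^2$. Triples inside the window now contribute as well. If $w_1,w_2,w_3>0$, the minimum in (7) is a weighted variance and equals
$$\left(\frac{w_1^2\,(y_2-y_3)^2}{y_1\,(y_1+y_2+y_3)}\right)^{\rm cyc}.$$
Part of the gain thus comes from the fact that different lags are shrunk by different amounts.

## 4. Discussion

The closest earlier work is [BvS07]. Its linear approach was extended to other targets and other ways of choosing the weights in [BvS08] and [FvS14]. Thresholding estimators are analysed under sparsity in [SLKB18]. Eigenvalue distributions of smoothed periodograms, and estimators based on them, are studied in [Dei24] and [NAP25]. We know of no earlier lower bound with sharp constants, valid for all estimators of the spectral matrix, when the dimension is proportional to the span.

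For a single matrix, polynomial shrinkage is developed in [Sem24] and [BDP26], where it approximates the optimal transformation of the eigenvalues. Our gain comes from products of matrices at different lags, and it holds in the worst case over a class. Limiting moments of such products are computed in [BB16].

The benchmark in theorem 1 and its Gaussian prior are Pinsker's [Pin80]. Second-order minimax theory for scalar problems, as in [GL96], concerns a relative gain that vanishes with the sample size. Here the gain persists in the limit.

Three further ideas have earlier sources. The integration by parts in the proof of theorem 2 is the one behind the van Trees inequality [GL95]. Polynomial vector fields that are orthogonal to cyclic gradients appear in free probability [Voi02], and our use of weights with cyclic mean zero is in that spirit. Finally, the sample autocovariances of a moving average are known to be inefficient in fixed dimension [Por87], and the correction in section 3.1 is a shrinkage counterpart of that fact.

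The results have limits. They concern Gaussian data, a normalized trace and a known ellipsoid with $a(0)>0$. They give two terms of an expansion in ε, and the exact minimax risk at a fixed ε remains open. The estimator (8) was designed for the proof, and we make no claim about its behaviour in small samples.

## Appendix A. Proofs

We use the circular model of appendix B. Its length is $n\sim T$, its noise is $N=Y-G$, and $c=p/n$. Constants in $C$ and $O(\cdot)$ may depend on $a$, $B$ and on fixed auxiliary functions, but not on $T$, $g$ or ε. Bounds are asserted for all large $T$. Since ε is fixed while $T\to\infty$, a term $o(1)$ can be absorbed in any power of ε. We fix $x_0$ such that $w$ vanishes outside $[-x_0,x_0]$.

### A.1. *Proof of theorem 1*

For the upper bound, lemma 3 lets us work in the circular model. There $G-wY=yG-wN$ and $\mathrm EN=0$. By lemma 5 and $yw+w^2=w$,
$$\mathrm E\|G-wY\|_2^2=\|aG\|_2^2-\|bG\|_2^2+\varepsilon\int w^2+o(1)\le\varepsilon\int w-\|bG\|_2^2+o(1).\tag{A.1}$$

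For the lower bound we use the original sample. Fix ω and let $\Sigma^{jl}$ be the $T\times T$ cross-covariance matrix of coordinates $j$ and $l$. Then $\sum_j\Sigma^{jj}=p\,\mathrm{Id}_T$, and the full covariance matrix Σ has operator norm at most $B$. By Wick's formula the variance of (6) is
$$p\|L\|_F^2+p^{-1}\sum_{j,l}\operatorname{tr}(L\Sigma^{jl}\bar L\Sigma^{jl})\ \ge\ (p-B^2)\|L\|_F^2 .$$
Here $\|\cdot\|_F$ is the unnormalized Frobenius norm, and we used $\sum_l\|L\Sigma^{jl}\|_F^2=\operatorname{tr}(L(\Sigma^2)^{jj}L^*)\le B^2\|L\|_F^2$.

Put $l_h=\sum_{u-v=h}L_{uv}$, so that $\|L\|_F^2\ge T^{-1}\sum|l_h|^2$. Keeping only the traceless part of the bias, the risk at ω is at least
$$\Big\|\sum_h(l_h-e^{-ih\omega})G_h\Big\|^2+(1-o(1))\,c\sum_h|l_h|^2.\tag{A.2}$$

Take $G=Z^\circ$, with $Z$ as in lemma 7 and $\lambda<1$ fixed. By the law of large numbers, $\|aG\|_2^2\to\lambda\varepsilon\int yw$ in probability. Together with lemma 7(a), this shows that for small ε the event $g\in\mathcal G_T$ has probability tending to one. We condition on it.

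Nonnegative Gaussian quadratic forms divided by their means are uniformly integrable. Hence, uniformly over nonrandom $z_h$,
$$\mathrm E\Big\|\sum_hz_hG_h\Big\|^2\ge(1-o(1))\,c\lambda\sum_h\rho(h/H)|z_h|^2.\tag{A.3}$$
Insert this in (A.2) and minimize over each $l_h$. The result is $\varepsilon\int\lambda\rho/(1+\lambda\rho)-o(1)$, and the integral tends to $\int w$ as $\lambda\uparrow1$.

Now let $H=o(p^2)$. The nonzero symmetric and antisymmetric parts of the $G_h$, $h\ge0$, are $O(H)$ independent isotropic Gaussian vectors in two orthogonal spaces of dimension about $p^2/2$. Their normalized Gram matrix tends to the identity in operator norm, in probability [Ver18, section 4.6]. So some $g\in\mathcal G_T$ satisfies (A.3) without the expectation, for all $(z_h)$ simultaneously. The last claim follows. □

### A.2. *Proof of lemma 1*

The function $J(x,0)$ is bounded and compactly supported, so κ is finite. If $\rho_2,\rho_3>0=\rho_1$, then
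$$3J^{\rm cyc}\ge y_2y_3\sigma^2\big[t^2+(y_2+y_3)(1-t)^2\big],$$
which has a positive minimum. Taking $x_2$ and $x_3$ near the right end of $\{w>0\}$ shows that such points have positive measure, except in the case named in the lemma. In that case $\sigma>0$ only at $x=0$, where $t=2/3$ gives $J=0$. □

### A.3. *Proof of theorem 2*

We construct a prior and compute its posterior mean up to an error $O(\varepsilon^{5/4})$.

*The prior.* Let $t(x)$ be the minimizer in (7), with $t=0$ where $\sigma=0$. It is compactly supported, invariant under permutations and under $x\mapsto-x$, and zero where some $a_i$ is infinite. By dominated convergence, setting it to zero where $\max a_i$ exceeds a large constant changes $\iint J$ arbitrarily little. The remaining set is an intersection of three strips, and on it $\iint J$ is continuous in $t\in L^2$. We can therefore fix a smooth compactly supported $t$ with the same symmetries, such that the $a_i$ are bounded on its support and
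$$\iint J(x,t(x))\le\kappa+\delta/2.\tag{A.4}$$

Put $\Delta=\iint a_1^2t^2\rho_2\rho_3$ and $\lambda=1-\varepsilon\Delta/\!\int yw-\varepsilon^{3/2}$. Let $Z$, its covariance operator $\mathcal C$ and the constant $C_0$ be as in lemma 7, and set
$$G=(Z+t(Z,Z))^\circ .$$
Our prior is the Gaussian law of $Z$ reweighted by $\zeta^2$, where
$$\zeta=\min\{1,(2-\|Z\|_\infty/(C_0\sqrt\varepsilon))_+\}.$$
Its density with respect to the Gaussian law is at most $1+o(1)$ and tends to one in probability. On its support $\|G\|_\infty\le C\sqrt\varepsilon$, so $\frac12\mathrm{Id}\le g\le B\,\mathrm{Id}$ for small ε.

Under the Gaussian law, the linear and quadratic parts of $G$ are uncorrelated. Lemma 7(c) gives
$$\mathrm E\|aG\|_2^2=(\varepsilon-\varepsilon^{5/2})\int yw+O(\varepsilon^3),\qquad\mathrm E\|bG\|_2^2=\varepsilon^2\iint t^2b_1^2\rho_2\rho_3+O(\varepsilon^3).$$
Both squared norms have gradients bounded by $C(1+\|Z\|_\infty)^3$. By the Gaussian Poincaré inequality their variances are $O(1/(pn))$. Hence the two formulas also hold under the prior, and for small ε the prior mass of $\mathcal G_T$ tends to one.

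We may restrict attention to estimators with values in $\mathcal G_T$, whose loss is bounded. By lemma 3(a), $R_T^*$ is then at least the Bayes risk for the circular sample $X$, less $o(1)$. With $R=G-wY$, this Bayes risk is
$$\mathrm E\|R\|_2^2-\mathrm E\big\|\mathrm E[R\mid X]\big\|_2^2.\tag{A.5}$$
The equality in (A.1) gives
$$\mathrm E\|R\|_2^2=\varepsilon\int w-\varepsilon^2\iint t^2b_1^2\rho_2\rho_3+O(\varepsilon^{5/2}).\tag{A.6}$$

*Integration by parts.* Fix a smooth even compactly supported ψ equal to one on $[-2x_0,2x_0]$. For the rest of this proof we write $N$ for $\psi N$, so that $U=\psi Y=G+N$. Let Ξ be the result of applying ψ to the grid function $g^{-1}(d_jd_j^*-g)g^{-1}$, with $g=g(\omega_j)$. Up to a constant, the log-likelihood is
$$-\tfrac12\sum_j\big[\log\det g(\omega_j)+d_j^*g(\omega_j)^{-1}d_j\big].$$
Its derivative in a direction $\dot G$ with lags in $\{\psi=1\}$ is $(pn/2)\langle\Xi,\dot G\rangle$.

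Let $V$ be $-\mathcal C$ times the $Z$-gradient of the joint log-density of $(Z,X)$. By the cyclic symmetry of $t$,
$$V=Z-\lambda\rho\big[\Xi^\circ+t(Z,\Xi^\circ)+t(\Xi^\circ,Z)\big]-2\mathcal C\nabla\zeta/\zeta.\tag{A.7}$$
Since $\|Z\|_\infty\le C\sqrt{pH}\|Z\|_2$, we have $\|\nabla\zeta\|_2\le C\sqrt n$. The last term of (A.7) is therefore $o(1)$ in mean square under the prior.

The joint density is Lipschitz and compactly supported in $Z$. Integrating by parts against constants and against linear functions gives, for every bilinear map $Q$,
$$\mathrm E[V\mid X]=0,\qquad\mathrm E[Q(V,Z)\mid X]=\mathrm E_{\rm Gauss}\,Q(Z,Z).\tag{A.8}$$

*Expansion.* Write $O_q(r)$ for a random function $A$ with $(\mathrm E\|A\|_q^q)^{1/q}\le Cr$. Write $\equiv$ for equality of traceless parts. The scalar parts of $Z$ and $N$ are $o(1)$ in every moment, by lemmas 4 and 7.

We have $g^{-1}=\mathrm{Id}-Z^\circ+O(\varepsilon)$ uniformly in operator norm. Applying lemma 4 conditionally on $Z$, we get
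$$\Xi=N+O_2(\varepsilon),\qquad\rho\,\Xi=\rho[N-ZN-NZ]+O_2(\varepsilon^{3/2}).$$
Put $\tilde t=t-\psi_2\psi_3$. Then (A.7) becomes
$$G-\rho N\equiv V+t(Z,Z)+\rho\big[\tilde t(Z,N)+\tilde t(N,Z)\big]+O_2(\varepsilon^{3/2}).\tag{A.9}$$
To first order, $V=Z-\rho N+O_2(\varepsilon)$ and $N=U-Z+O_2(\varepsilon)$. Therefore
$$Z=wU+yV+O_2(\varepsilon).\tag{A.10}$$

By (A.8) and (A.10), the difference $\mathrm E[Z\mid X]-wU$ is $O_2(\varepsilon)$. By lemmas 4 and 7(b), both of its terms are $O_6(\sqrt\varepsilon)$. By interpolation the difference is $O_3(\varepsilon^{3/4})$.

Let $s$ be $t$ or $\tilde t$. Since $\|Z\|_\infty\le C\sqrt\varepsilon$, (4) and (A.10) give
$$s(Z,Z)=s(wU,Z)+s(yV,Z)+O_2(\varepsilon^{3/2}).$$
By (A.8), the conditional mean of $s(yV,Z)$ is $\mathrm E_{\rm Gauss}\,s(yZ,Z)$. This is invariant under orthogonal conjugation, so it is scalar at each frequency. Using (4) with exponents 6 and 3, we obtain
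$$\mathrm E[s(Z,Z)\mid X]\equiv s(wU,wU)+O_2(\varepsilon^{5/4}).$$
Substituting $N=U-Z+O_2(\varepsilon)$, we obtain in the same way
$$\mathrm E[s(Z,N)\mid X]\equiv s(wU,yU)+O_2(\varepsilon^{5/4}),$$
and likewise with the arguments exchanged. Since $R=y(G-\rho N)$, (A.9) now yields
$$\mathrm E[R\mid X]\equiv\hat s(U,U)+O_2(\varepsilon^{5/4}),$$
where
$$\hat s=y_1\big[tw_2w_3+\rho_1(t-1)(w_2y_3+y_2w_3)\big]=y_1y_2y_3(t\sigma-\gamma).$$

*Conclusion.* The vectors $g(\omega_j)^{-1/2}d_j$ are the Fourier transforms of a white sample independent of $Z$. Let $N^0$ be its noise, and put $W=Z+\psi N^0$. By lemmas 4 and 7(b), both $w(U-W)$ and $y(U-W)$ are $O_4(\varepsilon)$. Applying (4) to the three forms that make up $\hat s$, we may replace $U$ by $W$ with an error $O_2(\varepsilon^{3/2})$.

The scalar part of $R$ is $o(1)$, and $\rho+1=1/y$. Lemma 7(c) therefore gives
$$\mathrm E\big\|\mathrm E[R\mid X]\big\|_2^2\le\varepsilon^2\iint y_1^2y_2y_3(t\sigma-\gamma)^2+O(\varepsilon^{9/4}).$$
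Together with (A.4)–(A.6), this proves the theorem. □

### A.4. *Proof of theorem 3*

We first pass to the dual of the minimization in (7).

**Lemma 2** *For every $\delta>0$ there are real, smooth, compactly supported functions $s'$ and $s''$ on $\mathcal P$ such that $(s'')^{\rm cyc}=0$, $b_1$ is bounded away from zero on the support of $s'$, and $s=s'+s''$ satisfies*
$$\iint\Big[2s\gamma+\frac{s^2}{y_1^2y_2y_3}+\frac{s'^2\rho_2\rho_3}{b_1^2}\Big]\le-\kappa+\delta/4 .$$
*The last term is read as zero where $s'=0$.*

**Proof.** We first disregard smoothness and the support condition. Let $t$ be the minimizer in (7). Put $s=y_1^2y_2y_3(t\sigma-\gamma)$, and let $s'=3s^{\rm cyc}$ where $b_1>0$ and $s'=0$ elsewhere. Both functions are bounded and vanish where $\sigma=0$.

Where $\sigma>0$, at most one $b_i$ is positive. Since $0\le\gamma\le\sigma$, the value $t$ also minimizes $J^{\rm cyc}$ over $\mathbb R$. The first-order condition gives $s^{\rm cyc}=0$ if all $b_i$ vanish, and $s'=-tb_1^2$ if $0<b_1<\infty$. If $b_1=\infty$, then $t=0$. In all cases $(s-s')^{\rm cyc}=0$ and
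$$s'^2\rho_2\rho_3/b_1^2=t^2b_1^2\rho_2\rho_3=-s't\sigma .$$
Since $t\sigma$ is cyclically invariant, $\iint st\sigma=\iint s't\sigma$. Writing $\gamma=t\sigma-(t\sigma-\gamma)$, we find that the integral in the lemma equals $-\iint J=-\kappa$.

Keep $s''=s-s'$ fixed and restrict $s'$ to $\{b_1\ge b_0\}$. For small $b_0>0$ this changes the integral arbitrarily little. Then approximate both functions in $L^2$ by smooth ones, keeping the support of $s'$ in that set and subtracting from $s''$ its cyclic mean. □

*Construction.* Choose a smooth even compactly supported ψ with values in $[0,1]$. Let it equal one on $[-x_0,x_0]$ and at all coordinates of points in the supports of $s'$ and $s''$.

By the monotonicity of $a$, there are smooth even functions $\chi\ge\psi/y$, of compact support, and $\chi'$, with $\chi'_1\ge1/b_1$ on the support of $s'$, that approximate these lower bounds arbitrarily well in $L^2$. With $\bar s=\chi'_1s'$ we can thus arrange that
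$$\iint\Big[2s\gamma+\frac{\chi_1^2s^2}{y_2y_3}+\bar s^2\rho_2\rho_3\Big]\le-\kappa+\delta/2.\tag{A.11}$$

For Hermitian Θ and a small $\delta_1>0$, put
$$\Phi_1(\Theta)=\|\chi\,s(\Theta,\Theta)\|_2^2,\qquad\Phi(\Theta)=\|\bar s(\Theta,\Theta)\|_2^2+(1+\delta_1)\Phi_1(\Theta)+\delta_1\|\Theta\|_4^4 .$$
Each is φ applied to a quartic form. Since φ is invariant under shifts of ω, the first factor in (3) can be taken unshifted. Deleting that factor and dividing by two defines a cubic form $F_3$ with
$$2\langle\Theta,F_3(\Theta)\rangle=\Phi(\Theta).$$

Let $A=\psi G$, and let $B'$ be a bound for $\|A\|_\infty$ over $\mathcal G_T$, as given by (4). Let $s_0=\int s(0,u,-u)/y(u)\,du$. We shall choose $\delta_1$, $\delta_2$ and $k$ in this order, and $f$ is specified below.

*Reduction to a deterministic inequality.* By lemma 3 and (4), it suffices to bound the risk in the circular model. Let $\hat F$ be the bracket in (8), and put $S=A-\rho N$. Then $g-\hat g=y(G-\rho N)-(\psi/y)\hat F$. By (A.1),
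$$\mathrm E\|\hat g-g\|_2^2\le\varepsilon\int w-\|bG\|_2^2-2\mathrm E\langle S,\hat F\rangle+\mathrm E\|\chi\hat F\|_2^2+o(1).\tag{A.12}$$

We use the notation $\mathcal E$, $\mathfrak m$, $\Pi$ and $\simeq$ of lemma 6. The polynomial $F(U)$ equals $s(U,U)+F_3(U)$ plus forms of degree at least five. Lemma 6(b)–(d) gives
$$-2\mathrm E\langle S,F(U)\rangle\simeq-2\langle A,F(A)\rangle+2\varepsilon^2\iint s\gamma+\varepsilon^2\Pi_\rho(\Phi),$$
$$\mathrm E\|\chi F(U)\|_2^2\simeq\|\chi F(A)\|_2^2-\varepsilon^2\Pi_\rho(\Phi_1)+\varepsilon^2\iint\frac{\chi_1^2s^2}{y_2y_3}+\varepsilon^2\chi(0)^2s_0^2 .$$

Next, $\mathrm E\langle S,\mathrm{Id}\rangle=0$ and $\varepsilon\,\mathrm E\langle\mathrm{Id},F(U)\rangle\simeq\varepsilon^2s_0$. For the latter, lemma 5 handles the quadratic term, and the higher terms contribute $O(\varepsilon\|A\|_3^3+\varepsilon^{5/2})=O(\mathcal E)$. Subtracting $\varepsilon s_0\mathrm{Id}$ from $F(U)$ therefore removes the term $\varepsilon^2\chi(0)^2s_0^2$.

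The terms hidden by $\simeq$ add up to $\varepsilon\,\mathfrak m(f_0)+O(\mathcal E)$, with a function $f_0$ that does not depend on $g$, $T$ or ε. We take $f=f_0/2$. By lemma 6(a), the contribution of $\varepsilon fU$ to $-2\mathrm E\langle S,\hat F\rangle$ cancels $\varepsilon\,\mathfrak m(f_0)$. Its contribution to $\mathrm E\|\chi\hat F\|_2^2$ is $O(\mathcal E)$, because
$$\mathrm E\|\varepsilon fU\|_2^2=O(\varepsilon^3),\qquad\mathrm E\|F(U)\|_2^2\le C(\|A\|_4^4+\varepsilon^2).$$

Since $\bar s$ vanishes at $x_1=0$,
$$\Pi_\rho(\Phi)-\Pi_\rho(\Phi_1)=\iint\bar s^2\rho_2\rho_3+\delta_1\Big[\Pi_\rho(\Phi_1)+2\Big(\int\rho\Big)^2\Big].$$
Choose $\delta_1$ so that the last term is at most $\delta/4$. Then (A.11) and (A.12) give
$$\mathrm E\|\hat g-g\|_2^2\le\varepsilon\int w-(\kappa-\tfrac34\delta)\varepsilon^2+\Psi+C\sqrt\varepsilon\,(\|A\|_4^4+\varepsilon^2),\tag{A.13}$$
where
$$\Psi=-\|bG\|_2^2-2\langle A,F(A)\rangle+\|\chi F(A)\|_2^2 .$$

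*The deterministic inequality.* Let $\theta(x)=x(1-(x/B')^4)^k$ and $\eta=B'k^{-1/4}$, with $k$ large enough that $\eta\le1$. On $[-B',B']$ we have $|\theta|\le\eta$ and $0\le1-\theta(x)/x\le\min(1,|x|/\eta)$. Put
$$\Theta=\theta(A),\qquad\Lambda=A-\Theta,\qquad E_1=\langle A,\Lambda\rangle,\qquad E_2=\|\Theta\|_4^4 .$$
The scalar inequalities imply
$$\|\Lambda\|_2^2\le E_1,\quad\|\Lambda\|_{3/2}^{3/2}\le\eta^{-1/2}E_1,\quad\|\Theta\|_6^6\le\eta^2E_2,\quad\|A\|_4^4\le C(E_1+E_2).$$
In this part of the proof, constants do not depend on $k$. We bound the terms of Ψ in turn.

Cyclicity of the trace gives $\langle\Theta,s''(\Theta,\Theta)\rangle=0$. Hence
$$|\langle A,s''(\Theta,\Theta)\rangle|\le C\|\Lambda\|_{3/2}\|\Theta\|_6^2\le C\eta^{1/3}(E_1+E_2).$$
By the Cauchy–Schwarz inequality, applied lag by lag,
$$-2\langle A,s'(\Theta,\Theta)\rangle\le\|bG\|_2^2+\|\bar s(\Theta,\Theta)\|_2^2 .$$
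Since $\|F_3(\Theta)\|_2^2\le C\eta^2E_2$,
$$-2\langle A,F_3(\Theta)\rangle\le-\Phi(\Theta)+C\eta(E_1+E_2).$$
Finally, $-2\langle A,\delta_2\Lambda\rangle=-2\delta_2E_1$, and with $C_1=2(1+1/\delta_1)\sup\chi^2$,
$$\|\chi F(A)\|_2^2\le(1+\delta_1)\Phi_1(\Theta)+C_1(C\eta^2E_2+\delta_2^2E_1).$$

Take $\delta_2=\min(\delta_1,1/C_1)$. Adding these bounds gives
$$\Psi\le-(\delta_2-C\eta^{1/3})(E_1+E_2).$$
For a large fixed $k$ we conclude that $\Psi\le-c_0\|A\|_4^4$, with $c_0>0$ independent of ε. For small ε this absorbs $C\sqrt\varepsilon\|A\|_4^4$ in (A.13), and $C\varepsilon^{5/2}\le\delta\varepsilon^2/4$. □

## Appendix B. Fourier transforms under Kolmogorov asymptotics

Let $M=\lceil\sqrt{HT}\rceil$ and $n=T+M$, so that $H=o(M)$ and $M=o(T)$. Let $g$ be a spectrum that is a trigonometric polynomial of degree at most $M$, with $\tau(g)\equiv1$ and $g\le B\,\mathrm{Id}$.

The *circular model* is the real Gaussian series on $\mathbb Z/n\mathbb Z$ whose normalized Fourier transforms at $\omega_j=2\pi j/n$ satisfy
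$$d_{-j}=\bar d_j,\qquad\mathrm E\,d_jd_l^*=\mathbf 1_{j=l}\,g(\omega_j).$$
Its periodogram is $d_jd_j^*$ and its noise is $N(\omega_j)=d_jd_j^*-g(\omega_j)$. Filters act on such grid functions through their discrete Fourier coefficients. For bounded compactly supported β this means
$$(\beta N)(\omega)=\sum_jK_j(\omega)N(\omega_j),\qquad K_j(\omega)=\frac1n\sum_h\beta(h/H)e^{-ih(\omega-\omega_j)}.$$
The triangle inequality and Parseval's identity give
$$\max_j|K_j|\le C\varepsilon/p,\qquad\sum_j|K_j|^2\le C\varepsilon/p,\qquad\int_0^{2\pi}|K_j|^2d\omega\le C\varepsilon/(pn).\tag{B.1}$$

**Lemma 3 (Reduction to the circular model)**

*(a) If $g$ has degree at most $M$, the first $T$ values of the circular series have the law of $X_1,\dots,X_T$.*

*(b) For $g\in\mathcal G_T$, the Fejér mean $\tilde g$ of degree $M$ lies in $\mathcal G_T$, and $\|g-\tilde g\|_2\to0$. The sample can be coupled with the circular model for $\tilde g$, with periodogram $\tilde I$, so that $\mathrm E\|\psi I-\psi\tilde I\|_q^q\to0$ for every finite $q$ and every smooth compactly supported ψ. Both limits are uniform in $g$.*

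**Proof.** Part (a) holds because the covariances agree at lags below $T$.

The class $\mathcal G_T$ is preserved by Fejér averaging, and
$$\|g-\tilde g\|_2^2\le C\sup_h\min(1,|h|/M)^2/a(h/H)^2\to0 .$$
Generate two stationary series from one white noise, using the transfer functions $g^{1/2}$ and $\tilde g^{1/2}$. Extend the first $T$ values of the second series to a circular sample $\tilde X$ by (a), and pad those of the first with $M$ zeros. The Powers–Størmer inequality $\|g^{1/2}-\tilde g^{1/2}\|_2^2\le\|g-\tilde g\|_1$ [PS70] shows that the $n$-point transforms satisfy
$$(pn)^{-1}\mathrm E\sum_j|d_j-\tilde d_j|^2\le\|g-\tilde g\|_1+M/n\to0 .$$

Because of the padding, $\psi I=(n/T)\sum_jK_jd_jd_j^*$. Summation by parts gives $|K_j(\omega)|\le C(H/n)(1+H|\omega-\omega_j|)^{-2}$, with distance measured on the circle. The Cauchy–Schwarz inequality now proves the claim for $q=1$.

For a unit vector $v$, the sum $\sum_j|K_j||v^*d_j|^2$ is a Gaussian quadratic form with trace $O(1)$ and operator norm $O(1/p)$. The same holds for $\tilde d_j$. The net argument of the next lemma then bounds all moments of the operator norms of $\psi I(\omega)$ and $\psi\tilde I(\omega)$. Interpolation gives the claim for all $q$. □

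**Lemma 4 (Size of the noise)** *Let $D_j,D_j'$ be nonrandom matrices of operator norm at most one. Uniformly in ω,*
$$\mathrm E\Big\|\sum_jK_j(\omega)D_jN(\omega_j)D_j'\Big\|_{\rm op}^q\le C_q\varepsilon^{q/2}.$$
*Moreover, $\tau((\beta N)(\omega))\to0$ in every moment.*

**Proof.** Test the sum against two unit vectors. After grouping $j$ with $-j$, we obtain a sum of independent centred subexponential variables. By (B.1) and Bernstein's inequality, it exceeds $x\sqrt\varepsilon$ with probability at most $Ce^{-px/C}$ for $x\ge1$. A union bound over nets of cardinality $C^p$ proves the first claim; see [Ver18, sections 2.8 and 4.4]. The normalized trace has bounded moments and variance $O(p^{-2})$. □

**Lemma 5 (Moments of the noise)** *Let $N^i=\sum_jK_j^iN(\omega_j)$, with weights satisfying the first two bounds in (B.1). Put*
$$g^{12}=p\sum_jK^1_jK_j^2g(\omega_j),\qquad g^{123}=p^2\sum_jK_j^1K_j^2K_j^3g(\omega_j),$$
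*and similarly for other indices. For nonrandom $D,D'$ of bounded operator norm, the following hold up to $O(1/p)$:*
$$\mathrm E\tau(N^1DN^2D')=p\sum_jK_j^1K_j^2\,\tau(g(\omega_j)D)\,\tau(g(\omega_j)D'),$$
$$\mathrm E\tau(N^1N^2N^3D)=\tau(g^{123}D),$$
$$\mathrm E\tau(N^1N^2N^3N^4)=\tau(g^{12}g^{34})+\tau(g^{23}g^{41})+p^3\sum_jK_j^1K_j^2K_j^3K_j^4 .$$

**Proof.** This is the usual genus expansion; see [MS17]. For $r$ noise factors, apply Wick's formula to the $2r$ vectors $d_j,d_j^*$. A pairing identifies the frequencies, up to sign, in $n_1$ classes, and it produces $n_2$ traces. Centring removes the pairings that have a class of size one.

By (B.1), the sum of the weights over a class of size $\ell\ge2$ is $O(p^{1-\ell})$. A pairing therefore contributes $O(p^{n_1+n_2-r-1})$. We have $n_1+n_2\le r+1$, with equality exactly for the noncrossing pairings. These correspond to the noncrossing partitions of the $r$ factors, and those without singletons give the displayed terms. □

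For the next lemma, suppose also that $\|G\|_2^2\le C\varepsilon$, as holds in $\mathcal G_T$. Let ψ and $s$ be as in A.4, and put $A=\psi G$, $U=A+\psi N$ and $S=A-\rho N$. Define
$$e_h=\|A_h\|^2,\qquad\mathfrak m(f)=\sum_hf(h/H)e_h-\varepsilon\int f\rho,\qquad\mathcal E=\sqrt\varepsilon\,(\|A\|_4^4+\varepsilon^2).$$
Note that $\varepsilon\|A\|_3^3\le C\varepsilon^{3/2}\|A\|_4^2\le C\mathcal E$.

We write $\simeq$ for equality up to $\varepsilon\,\mathfrak m(f)+O(\mathcal E)$, where $f$ is real, bounded, continuous and independent of $g$, $T$ and ε. For a quartic form $Q$ with measure ν, let
$$\Pi_v(Q)=\operatorname{Re}\int\!\!\int\big[\hat\nu(u,-u,u',-u')+\hat\nu(u,u',-u',-u)\big]v(u)v(u')\,du\,du' .$$

**Lemma 6 (Moments of the smoothed periodogram)**

*(a) For bounded continuous real $f$, $\mathrm E\langle S,fU\rangle=\mathfrak m(f)+o(1)$.*

*(b) $\mathrm E\langle S,s(U,U)\rangle\simeq\langle A,s(A,A)\rangle-\varepsilon^2\iint s\gamma$.*

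*(c) For a quartic form $Q$, put $Q_0=\operatorname{Re}\varphi\,Q(A,A,A,A)-\varepsilon^2\Pi_\rho(Q)$. Then*
$$\mathrm E\operatorname{Re}\varphi\,Q(S,U,U,U)\simeq Q_0,\qquad\mathrm E\operatorname{Re}\varphi\,Q(U,U,U,U)\simeq Q_0+\varepsilon^2\Pi_{\rho+\psi^2}(Q).$$

*(d) For a form of degree at least five with arguments among $S$ and $U$, the mean of $\varphi\,Q$ is $\varphi\,Q(A,\dots,A)+O(\mathcal E)$.*

**Proof.** Write each argument as $A+\beta_iN$, with $\beta_i=\psi$ or $\beta_i=-\rho$, and expand. Terms with exactly one noise factor have mean zero. The shifts in (3) preserve all norms and the bounds (B.1). We may therefore apply lemmas 4 and 5 for fixed shifts and then integrate against ν. Below, $A^i$ denotes a shift of $A$. Before shifts,
$$g^{12}(\omega)=c\sum_{h,h'}\beta_1(h/H)\beta_2(h'/H)\,g_{h+h'}\,e^{-i(h+h')\omega}.\tag{B.2}$$

(a) This follows from $\mathrm E\tau(N^1N^2)=\tau(g^{12})+o(1)$ and $\rho\psi=\rho$.

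(b) By lemma 5 and (B.2), the terms with two or three noise factors add up to
$$\sum_{h_1+h_2+h_3=0}s(h/H)\big[ce_{h_1}-c\rho_1(e_{h_2}+e_{h_3})-c^2\rho_1\big]+o(1).$$
This is affine in $(e_h)$. By convergence of Riemann sums, replacing $e_h$ with $c\rho(h/H)$ changes it by a term $\varepsilon\,\mathfrak m(f)+o(1)$. After the replacement, the bracket equals $-c^2\gamma$.

(c) By (B.2), $g^{12}$ is a constant scalar matrix of size $O(\varepsilon)$ plus a function with $\|\cdot\|_2$ norm at most $C\varepsilon\|G\|_2=O(\varepsilon^{3/2})$. In terms with two adjacent noise factors or four noise factors, we may keep only the scalar part, at a cost $O(\mathcal E)$. Terms with three noise factors are $O(\varepsilon^2\|A\|_2)$. The last sum in lemma 5 is $O(\varepsilon^3)$.

Consider two nonadjacent noise factors, say the first and the third. Since $\tau(A^i)=0$, we have $\tau(g(\omega_j)A^i)=\tau(G(\omega_j)A^i)$. At frequency ω the term is thus bounded by $z(\omega)\|A^2(\omega)\|\|A^4(\omega)\|$, where
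$$z(\omega)=p\sum_j|K^1_jK_j^3|\,\|G(\omega_j)\|^2 .$$
By (B.1), $z\le C\varepsilon$ and $\int_0^{2\pi}z\le C\varepsilon\|G\|_2^2$. Hence $z$ has $L^2$ norm $O(\varepsilon^{3/2})$, and the term is $O(\varepsilon^{3/2}\|A\|_4^2)=O(\mathcal E)$.

Besides the term without noise, there remains one sum for each of the two noncrossing pairings $\{i,i'\},\{l,l'\}$ of the four positions. It runs over $h,h'$, carries the corresponding weight $\hat\nu$, and has summand
$$\big(e_h+c(\beta_i\beta_{i'})(h/H)\big)\big(e_{h'}+c(\beta_l\beta_{l'})(h'/H)\big)-e_he_{h'} .$$
This is again affine in $(e_h)$, so we replace $e_h$ with $c\rho(h/H)$ as in (b). A pair $(S,U)$ then gives the factor zero, and a pair $(U,U)$ gives $c(\rho+\psi^2)$. Both formulas follow.

(d) By lemma 4, each noise factor contributes $O(\sqrt\varepsilon)$ in operator norm. A term with at least two noise factors and at least three factors $A$ is $O(\varepsilon\|A\|_3^3)$. In a term with at most two factors $A$, each of them contributes $\|A\|_2=O(\sqrt\varepsilon)$, so the term is $O(\varepsilon^{5/2})$. □

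Finally, consider the space of trigonometric polynomials with real coefficients $Z_{-h}=Z_h^\top$, supported on the lags where $\rho(h/H)>0$, with inner product $\langle\cdot,\cdot\rangle$. For $0<\lambda\le1$, let $Z$ be its centred Gaussian element with covariance operator $\mathcal C=2\lambda\rho/(pn)$. Equivalently, with $v=\lambda\rho$,
$$\mathrm E\,(Z_h)_{jl}(Z_{h'})_{j'l'}=\frac{v(h/H)}n\big(\mathbf 1_{h=h',\,j=j',\,l=l'}+\mathbf 1_{h=-h',\,j=l',\,l=j'}\big).\tag{B.3}$$

**Lemma 7 (The Gaussian prior)**

*(a) $\mathrm E\|Z\|_\infty^q\le C_q\varepsilon^{q/2}$, and there is $C_0=C_0(a)$ with $\mathrm P(\|Z\|_\infty>C_0\sqrt\varepsilon)\to0$. Also $\tau(Z(\omega))\to0$ in every moment.*

*(b) For bounded $f$ and $s$, $\mathrm E\|fZ\|_q^q\le C_q\varepsilon^{q/2}$ and $\mathrm E\|s(Z,Z)\|_q^q\le C_q\varepsilon^q$.*

*(c) Let $N^0$ be the noise of an independent circular model with $g=\mathrm{Id}$. Let $W=Z$ and $v=\lambda\rho$, or let $W=Z+\psi N^0$ and $v=\lambda\rho+\psi^2$. For real, bounded, compactly supported and Riemann integrable $s$,*
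$$\mathrm E\|s(W,W)^\circ\|_2^2=\varepsilon^2\iint s^2v_2v_3+O(\varepsilon^3).$$

**Proof.** (a) Tested against two unit vectors, $Z(\omega)$ is Gaussian with variance $O(\varepsilon/p)$. By Bernstein's inequality for trigonometric polynomials, $O(H)$ frequencies determine the supremum up to a factor two. Take a union bound over these frequencies and over nets of unit vectors, using $\log H=o(p)$. The normalized trace is Gaussian with variance $O(p^{-2})$.

(b) It suffices to treat even $q$. In Wick's formula, a pairing of $2\ell$ factors leaves $O(H^\ell)$ choices of lags, each contributing $O(c^\ell)$ to the normalized trace.

(c) The entries of $W$ satisfy (B.3). Their fourth cumulants are $O(n^{-3})$. Indeed, $N_h^0$ is a centred circular sample autocovariance of white noise, and a connected Wick diagram has one free time index.

Expand $\mathrm E\|s(W,W)\|_2^2$ as a sum of terms $\mathrm E\tau(W_hW_lW_{l'}^\top W_{h'}^\top)$ over $h+l=h'+l'$. The cumulants contribute $O(p^3H^3/n^3)=O(\varepsilon^3)$. Pairing $h$ with $h'$ and $l$ with $l'$ gives $\varepsilon^2\iint s^2v_2v_3+o(1)$. The crossing pairing is $O(1/p)$. The remaining pairing gives $\|\mathrm E\,s(W,W)\|_2^2$.

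The mean $\mathrm E\,s(W,W)$ is scalar. The same expansion shows that the scalar part of $s(W,W)$ has mean squared norm $\|\mathrm E\,s(W,W)\|_2^2+o(1)$. Subtracting it proves the claim. □
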